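# A short proof of the bias and variance of the mixed estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed estimator of Kloos (2021) corrects classifier-based statistics for misclassification bias when the base rate changes over time. Its bias and variance were originally derived through a long sequence of conditional Taylor expansions. We give a short, self-contained proof that controls every remainder. It uses one moment expansion, and the covariance that takes up most of the original derivation follows in one line from an orthogonality relation. The bias formula holds as published. The variance formula needs two corrections: its covariance term lacks a factor 2, and its remainder must allow for the finite size of the population.

**Keywords:** Misclassification bias, mixed estimator, prior probability shift, delta method, official statistics

## 1. Introduction

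A statistical institute that has trained a classifier can estimate a population proportion, or *base rate*, by counting predicted labels. Such a count can be far off even when the classifier is good. Suppose that 1,000 out of 20,000 companies run a webshop, and that a classifier recognizes 90% of these companies and 95% of the others. On average it reports $900+950=1{,}850$ webshops, so a base rate of 5% appears as 9.25%. This systematic error is known as misclassification bias.

Two classical corrections use a small, manually labelled test set. The misclassification estimator [1] inverts the estimated error rates. The calibration estimator [2] estimates the distribution of the true label given the predicted one. Kloos et al. [3] found the calibration estimator preferable when the test set comes from the target population. Meertens et al. [4] showed that it acquires a persistent bias if the base rate changes afterwards, whereas the misclassification estimator does not. Kloos [5] therefore combined the two into the *mixed estimator*. His main theorem gives its bias and variance.

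The only proof of that theorem known to us is the original one, in Eqs (7)–(64) of [5]. It imports four moment formulas from [3]. It then obtains a covariance by conditioning on the population counts and on the row totals of the test set, and by expanding three rational functions separately.

The contribution of this paper is a proof that needs neither the imported formulas nor that covariance computation. We linearize before taking moments, so that only a single test unit has to be considered. The linearized error rates are orthogonal to every function of the true label, and this gives the covariance at once. The proof also shows that the variance formula is not correct as printed in [5]. We prove the corrected formula and identify the difference exactly.

The tools are standard. Lemma 1 below is a form of the delta method for moments, as developed by Cramér [6], Hurt [7] and Oehlert [8], and we include its proof. The linearization of the calibration estimator is familiar from efficiency theory; see Chen et al. [9] for a recent account without a shift. Its asymptotic variance goes back to [2]. The bias of the mixed estimator can also be deduced from the biases of its components in [3,4].

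Section 2 sets out the model. Section 3 states the results and compares them with the published formulas. Section 4 concludes, and the Appendix contains the proofs.

## 2. Model under prior probability shift

Two populations of size $N$, observed at times $0$ and $t$, have base rates $\alpha\in(0,1)$ and $\alpha'\in[0,1]$. Within each population, units are classified independently. A unit of class $i\in\{0,1\}$ is classified correctly with probability $p_{ii}>1/2$, which is the same at both times. We write

$$
\delta=\alpha'-\alpha,\qquad d=p_{00}+p_{11}-1,\qquad \beta=(1-\alpha)(1-p_{00})+\alpha p_{11},\qquad v_i=p_{ii}(1-p_{ii}).
$$

Then $d>0$, $0<\beta<1$ and $v_1-v_0=d(p_{00}-p_{11})$.

The classify-and-count estimators $\hat\alpha^*$ and $(\hat\alpha')^*$ are the fractions of units predicted to be in class 1 at the two times. Each is an average of $N$ independent indicators, so

$$
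E[\hat\alpha^*]=\beta,\qquad E[(\hat\alpha')^*]=\beta+\delta d,\qquad V(\hat\alpha^*),\,V((\hat\alpha')^*)\le \frac1{4N}. \tag{1}
$$

Let $Y$ and $X$ be the true and predicted labels of a random unit at time $0$. Thus $P(Y=1)=\alpha$, $P(X=i\mid Y=i)=p_{ii}$ and $P(X=1)=\beta$. The calibration probabilities $c_j=P(Y=1\mid X=j)$ are

$$
c_0=\frac{\alpha(1-p_{11})}{1-\beta},\qquad c_1=\frac{\alpha p_{11}}{\beta}. \tag{2}
$$

The test set consists of $n$ independent copies of $(Y,X)$ and is independent of the pair $(\hat\alpha^*,(\hat\alpha')^*)$. This is how [5] models a simple random sample with $n\ll N$: see the binomial counts in the proof of its Lemma 1, and the independence used in its Eqs (11), (27) and (28).

Let $n_{ij}$ be the number of test units with $Y=i$ and $X=j$, and let a plus sign denote summation over an index. The estimates from the test set are

$$
\hat p_{ii}=\frac{n_{ii}}{n_{i+}},\qquad \hat c_j=\frac{n_{1j}}{n_{+j}},\qquad \hat d=\hat p_{00}+\hat p_{11}-1 .
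$$

To make all moments well defined, we give the value $0$ to any fraction with denominator $0$. The results do not depend on this choice (Note 1 in the Appendix). The constants in all $O$-terms depend only on $\alpha$, $p_{00}$ and $p_{11}$.

## 3. Mixed estimator

The mixed estimator of $\alpha'$ is the calibration estimate at time $0$ plus the subsequent change in the misclassification estimate:

$$
\hat\alpha'_m=(1-\hat\alpha^*)\hat c_0+\hat\alpha^*\hat c_1+\frac{(\hat\alpha')^*-\hat\alpha^*}{\hat d}. \tag{3}
$$

We need one general fact about functions of the test set. Let $Z\in\mathbb R^4$ be the indicator vector of the cell occupied by $(Y,X)$. Put $\pi=E[Z]$ and $\hat\pi=(n_{ij}/n)_{i,j}$. We call a statistic $G=g(\hat\pi)$ *smooth* if $g$ is a fixed function that is infinitely differentiable near $\pi$, and $|G|$ is bounded by a polynomial in $n$. Its *limit* is $g(\pi)$, and its *influence function* is $\dot G=\nabla g(\pi)\cdot(Z-\pi)$.

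**Lemma 1.** If $G$ and $H$ are smooth statistics with limit $0$, then

$$
E[GH]=\frac{E[\dot G\dot H]}{n}+O\!\left(\frac1{n^2}\right).
$$

The moments of the mixed estimator involve three constants:

$$
\tau^2=\beta c_1(1-c_1)+(1-\beta)c_0(1-c_0),\qquad
\sigma^2=\frac{v_0}{1-\alpha}+\frac{v_1}{\alpha},\qquad
K=(c_1-c_0)(p_{00}-p_{11}).
$$

**Theorem 1** (Theorem 1 of [5], with the variance corrected). The bias and variance of the mixed estimator are

$$
B[\hat\alpha'_m]=\delta\,\frac{V(\hat p_{00})+V(\hat p_{11})}{d^2}+O\!\left(\frac1{n^2}\right), \tag{4}
$$

$$
V(\hat\alpha'_m)=\frac{\tau^2}{n}+\delta^2\,\frac{V(\hat p_{00})+V(\hat p_{11})}{d^2}+\frac{2\delta K}{n}+O\!\left(\frac1{n^2}+\frac1N\right), \tag{5}
$$

where

$$
V(\hat p_{00})+V(\hat p_{11})=\frac{\sigma^2}{n}+O\!\left(\frac1{n^2}\right). \tag{6}
$$

In particular, $\hat\alpha'_m$ is consistent as $n,N\to\infty$. If $\alpha'\neq\alpha$ and the classifier is not perfect, it is biased for all large $n$.

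Both results are proved in the Appendix.

We now compare Theorem 1 with the published statement. The bias formula is identical. By Eq. (2), the first two terms of the published variance add up to $\tau^2/n$, and its third term is our term in $\delta^2$. Since $1-\beta=p_{00}-\alpha d$, its last term is $\delta$ times

$$
\begin{aligned}
&\frac{\alpha(1-p_{11})v_0+(1-\alpha)p_{00}v_1}{n(1-\beta)d}-\frac{\alpha p_{11}v_0+(1-\alpha)(1-p_{00})v_1}{n\beta d}\\
&\qquad=\frac{c_0v_0+(1-c_0)v_1-c_1v_0-(1-c_1)v_1}{nd}=\frac{(c_1-c_0)(v_1-v_0)}{nd}=\frac Kn .
\end{aligned}
$$

There are therefore exactly two differences.

First, [5] has $\delta K/n$ where Eq. (5) has $2\delta K/n$. The factor 2 is present in Eq. (20) of [5] and is lost when the terms are collected in its Eq. (64). Because $c_1-c_0=\alpha(1-\alpha)d/(\beta(1-\beta))>0$, the omission changes the leading term whenever $\alpha'\ne\alpha$ and $p_{00}\ne p_{11}$.

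Second, the remainder $O(1/N)$ appears in Eq. (24) of [5] but is neglected in the theorem. Our remainder reduces to the published $O(1/n^2)$ when $N$ is at least of order $n^2$. In general the term $1/N$ cannot be dropped (Note 2 in the Appendix).

The missing factor can matter. Take $\alpha=1/2$, $p_{00}=2/3$ and $p_{11}=1$, so that $\tau^2=1/8$, $K=-1/4$ and $\sigma^2/d^2=1$. For $\alpha'=3/4$, the leading term of the variance is $1/(16n)$, and the published formula gives twice that value. For $\alpha'=1/4$, it is $5/(16n)$, and the published formula gives only $4/(16n)$.

In the three simulation settings of [5] the effect is small. Since $\tau^2+\delta^2\sigma^2/d^2\ge2|\delta|\tau\sigma/d$, the relative error in the leading term is at most $|K|/(2\tau\sigma/d-2|K|)$ for every $\alpha'$. Table 1 lists this bound.

**Table 1.** Variance coefficients in the simulation settings of [5]

| $\alpha$ | $p_{00}$ | $p_{11}$ | $\tau^2$ | $K$ | $\sigma^2/d^2$ | Relative error at most |
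|---|---|---|---|---|---|---|
| 0.50 | 0.60 | 0.70 | 0.2273 | −0.0303 | 10.00 | 1.1% |
| 0.98 | 0.94 | 0.97 | 0.0127 | −0.0117 | 3.44 | 3.0% |
| 0.75 | 0.85 | 0.90 | 0.0910 | −0.0343 | 1.12 | 6.1% |

## 4. Conclusion and discussion

To order $1/n$, the bias and variance of the mixed estimator are determined by three second moments of a single test unit. Computing these directly gives a short proof and a more readable formula. The covariance term is the product of the shift, the calibration slope $c_1-c_0$, and the difference between specificity and sensitivity, multiplied by $2/n$. Standard errors for the mixed estimator should be based on Eq. (5). The correction does not affect the estimator itself or the simulations in [5].

Like the original theorem, the result concerns fixed parameters. The approximation may be poor when $d$ is small or when one class is rare in the test set. Explicit error bounds for those cases would be a useful next step.

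## Appendix

### Preliminaries

Put $z=\hat\pi-\pi$, the average of $n$ independent copies of the bounded, centred vector $Z-\pi$, and let $|z|$ be its maximum norm. Hoeffding's inequality [10] states that an average of $n$ independent indicators deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Hence

$$
P(|z|>\varepsilon)\le 8e^{-2n\varepsilon^2}. \tag{7}
$$

The four margins of $\pi$ and the number $d$ are positive. By Eq. (7), the probability that a margin of the test set or $\hat d$ vanishes is therefore exponentially small in $n$.

**Proof of Lemma 1.** Write $G=g(\hat\pi)$ and $H=h(\hat\pi)$. Since $g(\pi)=h(\pi)=0$, Taylor's theorem gives an $\varepsilon>0$ and a homogeneous cubic polynomial $Q$ such that

$$
GH=(\nabla g(\pi)\cdot z)(\nabla h(\pi)\cdot z)+Q(z)+r,\qquad r=O(|z|^4)\ \text{ for } |z|\le\varepsilon .
$$

For $|z|>\varepsilon$, the remainder $r$ is bounded by a polynomial in $n$, so this event contributes $O(n^{-2})$ to $E[r]$ by Eq. (7).

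The first term on the right has expectation exactly $E[\dot G\dot H]/n$. Next, expand a product of three or four coordinates of $z$ as a sum over test units. Any term in which some unit occurs exactly once has mean zero. This leaves $n$ terms of size $O(n^{-3})$ for three coordinates, and at most $3n^2$ terms of size $O(n^{-4})$ for four. Thus $E[Q(z)]$ and $E[|z|^4]$ are both $O(n^{-2})$. ∎

### Mixed estimator

**Proof of Theorem 1.** *Step 1: decomposition.* Define

$$
L=(1-\beta)\hat c_0+\beta\hat c_1-\alpha,\qquad G=\frac{d}{\hat d}-1,\qquad H=\frac{\hat d}{d}-1 .
$$

These are smooth statistics with limit $0$. For the polynomial bound on $G$, note that $\hat d$ is a fraction with denominator at most $n^2$, so $|1/\hat d|\le n^2$. Rearranging Eq. (3) gives

$$
\hat\alpha'_m-\alpha'=L+\delta G+R,\qquad
R=(\hat c_1-\hat c_0)(\hat\alpha^*-\beta)+\frac{1+G}{d}\big((\hat\alpha')^*-\hat\alpha^*-\delta d\big).
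$$

By Eq. (1) and independence, $R$ has mean zero given the test set. Therefore

$$
B[\hat\alpha'_m]=E[L]+\delta E[G],\qquad
V(\hat\alpha'_m)=E[(L+\delta G)^2]-B[\hat\alpha'_m]^2+E[R^2]. \tag{8}
$$

Eq. (1) and independence also give $E[R^2]=O(1/N)$, because $|\hat c_1-\hat c_0|\le1$ and $E[G^2]$ is bounded by Lemma 1.

*Step 2: moments of one unit.* Each of $\hat p_{00},\hat p_{11},\hat c_0,\hat c_1$ is the sample version $\hat q$ of a conditional probability $q=P(A\mid D)$. Given which test units satisfy $D$, it has mean $q$ unless there are none, which is exponentially unlikely. Hence

$$
E[\hat q-q],\ E[L],\ E[H]\ \text{ are all } O(n^{-2}). \tag{9}
$$

Near $\pi$, the error $\hat q-q$ is the sample mean of $1_D(1_A-q)$ divided by the sample mean of $1_D$. The numerator vanishes at $\pi$, so the influence function is $1_D(1_A-q)/P(D)$. By linearity and the chain rule,

$$
\dot L=Y-c_X,\qquad \dot H=-\dot G=\frac Sd,\qquad
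S=\frac{(1-Y)(1-X-p_{00})}{1-\alpha}+\frac{Y(X-p_{11})}{\alpha}.
$$

The two summands of $S$ are the influence functions of $\hat p_{00}$ and $\hat p_{11}$. Their product is zero, and their second moments are $v_0/(1-\alpha)$ and $v_1/\alpha$. So Eq. (6) follows from Eq. (9) and Lemma 1 applied to $(\hat p_{ii}-p_{ii})^2$. We also have

$$
E[\dot G^2]=\frac{\sigma^2}{d^2},\qquad E[\dot L^2]=E[V(Y\mid X)]=\tau^2. \tag{10}
$$

For the cross moment, write $\dot L=(Y-c_0)-(c_1-c_0)X$. The first part is orthogonal to $S$, because $E[S\mid Y]=0$. Thus

$$
E[\dot L\dot G]=\frac{c_1-c_0}{d}\,E[XS]=\frac{(c_1-c_0)(v_1-v_0)}{d}=K. \tag{11}
$$

*Step 3: bias.* The product $(1+G)(1+H)$ is the indicator of $\hat d\ne0$. Taking expectations and using Lemma 1 with Eqs (9) and (10), we find

$$
E[G]=-E[GH]-E[H]-P(\hat d=0)=\frac{\sigma^2}{nd^2}+O(n^{-2}).
$$

Together with Eqs (6), (8) and (9), this proves Eq. (4).

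*Step 4: variance.* The squared bias is $O(n^{-2})$. Applying Lemma 1 to $L^2$, $LG$ and $G^2$ in Eq. (8), and inserting Eqs (10) and (11), gives

$$
V(\hat\alpha'_m)=\frac1n\left(\tau^2+2\delta K+\frac{\delta^2\sigma^2}{d^2}\right)+E[R^2]+O(n^{-2}). \tag{12}
$$

By Eq. (6) and $E[R^2]=O(1/N)$, this is Eq. (5). Bias and variance both tend to zero, so the estimator is consistent. Finally, the leading term of the bias is nonzero unless $\delta=0$ or $p_{00}=p_{11}=1$. ∎

**Note 1.** We have $|\hat\alpha'_m|\le1+n^2$, and a zero denominator has exponentially small probability. Giving the estimator any other bounded value on that event, or conditioning on its complement, changes the bias and variance by exponentially small amounts. Theorem 1 therefore holds under these conventions too.

**Note 2.** Suppose that the classification errors at the two times are independent, that $0<\alpha'<1$, and that the classifier is not perfect. Since $|\hat d|\le1$,

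$$
E[R^2]\ \ge\ P(\hat d\ne0)\,V((\hat\alpha')^*)=P(\hat d\neq0)\,\frac{(1-\alpha')v_0+\alpha'v_1}{N}.
$$

So for large $n$ the term $E[R^2]$ in Eq. (12) has exact order $1/N$.
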